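# Optimal Control in Diagonal Coefficients for Nonlinear Monotone Problems: Geometric Obstructions to Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kogut, Kupenko and Leugering derive optimality conditions for control in the coefficients of the orthotropic $p$-Laplacian, $p>2$, assuming that the functions $|\partial_i y|^{2-p}$ are integrable. We show that for $p\ge3$ and regular data this assumption constrains the shape of the domain. In dimension $N\ge3$ we consider $C^3$ domains satisfying an explicit condition at one boundary point, for instance ellipsoids not aligned with the coordinate axes. There, every $C^2$ control and every bounded, uniformly positive source in $W^{1,p/(p-1)}$ produce a state with $|\{0<|\partial_iy|<\varepsilon\}|\ge c\varepsilon$ for some $i$ and all small $\varepsilon$. This order is attained when $p>1+\sqrt2$. In the plane, for a constant control and a constant positive source, local integrability of $|\partial_1y|^{-s}$ and $|\partial_2y|^{-s}$ with $s=\max\{1,p-2\}$ forces the domain and the state to be symmetric about a horizontal and a vertical line.

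**Keywords.** Control in coefficients, orthotropic $p$-Laplacian, weighted Sobolev spaces, nodal sets, symmetry, unique continuation.

**Mathematics Subject Classification (2020).** 35J70, 35J92, 35B06, 49K20.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded domain, $p>2$ and $q=\frac p{p-1}$. This paper concerns the states of the control problem

$$\text{Minimize}\quad\int_\Omega|y-y_d|^p\,dx\tag{1}$$

subject to

$$\mathcal U=\operatorname{diag}\{\delta_1,\dots,\delta_N\}\in U_{ad},\qquad y\in W_0^{1,p}(\Omega),\tag{2}$$

$$-\sum_{j=1}^N\partial_j\big(\delta_j|\partial_jy|^{p-2}\partial_jy\big)+|y|^{p-2}y=f\quad\text{in }\Omega,\tag{3}$$

where $0<\alpha\le\delta_j(x)\le\beta$.

In [11], Kogut, Kupenko and Leugering construct the adjoint state for (1)–(3) in a weighted Sobolev space. Their Hypothesis (H2) requires that the state of every admissible control satisfy $|y|^{2-p}\in L^1(\Omega)$ and

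$$|\partial_iy|^{2-p}\in L^1(\Omega),\qquad i=1,\dots,N.\tag{4}$$

Condition (4) is the essential one. It is equivalent to the embedding of the weighted space into $W^{1,1}_0(\Omega)$, on which their argument rests (see Proposition 2.1).

One might hope to improve their theorem by deducing (4) from assumptions on the data. For the ordinary $p$-Laplacian this is possible. Damascelli and Sciunzi [7] proved that positive solutions of the Dirichlet problem for $-\Delta_pu=g(u)$ in a smooth bounded domain, with $g$ positive and locally Lipschitz, satisfy $|\nabla u|^{-s}\in L^1$ for every $s<p-1$. Their estimate was extended to uniformly elliptic Finsler norms in [5], a class that excludes (3). The regularity results [3, 4, 12, 17] for the orthotropic operator concern boundedness and continuity of the gradient. We know of no earlier result relating (4) to the shape of $\Omega$.

We prove that the estimate of [7] has no componentwise counterpart for (3), and identify two obstructions.

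- Let $N\ge3$, and let $\Omega$ be a $C^3$ domain with an *$i$-oblique* boundary point (Definition 2.3). A convex domain of positive Gauss curvature has such a point unless its shadow boundary in the direction $e_i$ lies in a hyperplane orthogonal to $e_i$. Then, for every $C^2$ control and every bounded, uniformly positive $f\in W^{1,q}(\Omega)$, the set $\{0<|\partial_iy|<\varepsilon\}$ has measure at least $c\varepsilon$ for small $\varepsilon$ (Theorem 3.8). Hence (4) fails for $p\ge3$. Both the threshold $p=3$ and, for $p>1+\sqrt2$, the order $\varepsilon$ are sharp.
- Let $N=2$, and let $\mathcal U$ and $f>0$ be constant. If both $|\partial_iy|^{-s}$ are locally integrable for $s=\max\{1,p-2\}$, then $\Omega$ and $y$ have a horizontal and a vertical axis of symmetry (Theorem 3.12). No regularity of $\partial\Omega$ is needed. For $p\ge3$ the assumption is exactly the local form of (4).

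Both results come from one observation: if $|\partial_iy|^{-1}$ is locally integrable, then on almost every line parallel to $e_j$ the derivative $\partial_iy$ can change sign only where $\partial_jy$ vanishes. Our results delimit the hypothesis and the method of [11]. They do not assert that the optimality system itself is false.

## 2. Problem setting

**State equation.** We write $y_j=\partial_jy$, denote the left-hand side of (3) by $A(y)$, and set

$$F(t)=|t|^{p-2}t,\qquad V(t)=|t|^{\frac{p-2}2}t.$$

The letters $c,C$ denote positive constants that may change from line to line. We use the weak comparison principle for the monotone operator $A$. We also use the standard fact that the quantities

$$(F(b)-F(a))(b-a),\quad|V(b)-V(a)|^2,\quad\tfrac{|b|^p-|a|^p}p-F(a)(b-a),\quad(|a|+|b|)^{p-2}(b-a)^2\tag{5}$$

are comparable, with constants depending only on $p$.

**Weighted spaces.** The adjoint state in [11] belongs to the closure of $C_0^\infty(\Omega)$ with respect to

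$$\|\psi\|^2_{\mathcal U,y}=\int_\Omega\Big(|y|^{p-2}\psi^2+\sum_j\delta_j|y_j|^{p-2}(\partial_j\psi)^2\Big)dx.$$

**Proposition 2.1.** *Let $y\in W^{1,p}_0(\Omega)$. Condition (4) holds if and only if*

$$\|\psi\|_{W^{1,1}(\Omega)}\le C\|\psi\|_{\mathcal U,y}\qquad\forall\,\psi\in C_0^\infty(\Omega).\tag{6}$$

*Proof.* The Cauchy–Schwarz and Poincaré inequalities show that (4) implies (6). Conversely, insert $\psi=m^{-1}\chi\sin(mx_i)$ with $\chi\in C_0^\infty(\Omega)$ and let $m\to\infty$. This gives

$$\int_\Omega|\chi|\,dx\le C\Big(\int_\Omega|y_i|^{p-2}\chi^2dx\Big)^{1/2}.$$

By approximation the inequality holds for $\chi=(|y_i|^{p-2}+\eta)^{-1}$, and then yields $\int_\Omega\chi\,dx\le C^2$. Let $\eta\to0$. □

**Remark 2.2.** The other requirement in (H2), $|y|^{2-p}\in L^1(\Omega)$, fails trivially for $p\ge3$ when $|y|\le C\operatorname{dist}(\cdot,\partial\Omega)$. It serves in [11] to control $\|\psi\|_{L^1}$, and Proposition 2.1 shows that it is unnecessary for that purpose. We therefore study (4) alone.

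**Regular data.** For $N\ge3$ we use the following hypothesis.

**(R)** $\partial\Omega\in C^3$, $\ \delta_j\in C^2(\overline\Omega)$, $\ f\in W^{1,q}(\Omega)\cap L^\infty(\Omega)$, and $\operatorname{ess\,inf}f>0$.

Let $n$ denote the inner unit normal to $\partial\Omega$.

**Definition 2.3.** A point $x^*\in\partial\Omega$ is *$i$-oblique* if $n_i(x^*)=0$ and there are indices $j\ne k$ such that, at $x^*$, we have $n_jn_k\ne0$ and the derivative of $n_i$ along the tangent vector $n_je_k-n_ke_j$ is nonzero.

**Proposition 2.4.** *Let $N\ge3$, and let $\Omega$ be a convex $C^3$ domain with positive Gauss curvature. If there is no $i$-oblique point, then the shadow boundary $\Sigma_i=\{n_i=0\}$ lies in a hyperplane $\{x_i=\mathrm{const}\}$. In particular, an ellipsoid $\{x\cdot Qx<1\}$ has an $i$-oblique point unless $e_i$ is an eigenvector of $Q$.*

*Proof.* The Gauss map is a diffeomorphism. Hence $\Sigma_i$ is a connected $(N-2)$-manifold with tangent space $\ker dn_i$, and the points at which $n_j\neq0$ for all $j\ne i$ are dense in it. At such a point the vectors $n_je_k-n_ke_j$ with $j,k\ne i$ span the $(N-2)$-dimensional space $\{n,e_i\}^\perp$. If the point is not oblique, this space equals $\ker dn_i$. Thus $dx_i=0$ on $\Sigma_i$.

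For the ellipsoid, $\Sigma_i=\partial\Omega\cap(Qe_i)^\perp$. □

## 3. On the nodal sets of partial derivatives and fine properties of states

Until Subsection 3.1 we assume only that $y\in W^{1,p}_{loc}(\Omega)$ solves (3), with $\delta_j\in C^2(\Omega)$ and $f\in W^{1,q}_{loc}(\Omega)$. Interior estimates like the first one below are well known (cf. [3]). To reach the boundary we use a variational form of the difference quotient method, in the spirit of Savaré [14].

**Lemma 3.1.** *We have $V(y_j)\in W^{1,2}_{loc}(\Omega)$ for all $j$. If (R) holds and $y\in W_0^{1,p}(\Omega)$, then $X\cdot\nabla V(y_j)\in L^2(\Omega)$ for every $X\in C^2(\overline\Omega;\mathbb R^N)$ tangent to $\partial\Omega$.*

*Proof.* Let $X$ be either a compactly supported smooth field or a field as in the second assertion. Let $\Phi_h$ be its flow, put $y^h=y\circ\Phi_h$, and set

$$E(v)=\int\Big(\frac1p\sum_j\delta_j|\partial_jv|^p+\frac1p|v|^p-fv\Big)dx.$$

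In the first case we integrate over a relatively compact neighbourhood of $\operatorname{supp}X$, and in the second over $\Omega$.

After the change of variables $x\mapsto\Phi_{-h}(x)$, the first two terms of $E(y^h)$ are seen to be $C^2$ functions of $h$. Moreover,

$$\frac d{dh}\int fy^h\,dx=\int(f\circ\Phi_{-h})\det D\Phi_{-h}\;X\cdot\nabla y\,dx$$

is Lipschitz in $h$, because $f\in W^{1,q}$. Thus $h\mapsto E(y^h)$ is of class $C^{1,1}$, and it is minimal at $h=0$. By (3) and (5),

$$c\sum_j\|V(\partial_jy^h)-V(y_j)\|^2_{L^2}\le E(y^h)-E(y)\le Ch^2.$$

Since $|V(\partial_jy^h)-V(y_j)\circ\Phi_h|\le C|h|\,|\nabla y|^{p/2}\circ\Phi_h$, we obtain

$$\|V(y_j)\circ\Phi_h-V(y_j)\|_{L^2}\le C|h|.$$

Fields equal to $e_k$ near a given compact set yield the first assertion. The second follows on dividing by $h$ and letting $h\to0$. □

We fix representatives of the $V(y_j)$ that are locally absolutely continuous on almost every line parallel to a coordinate axis. Define

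$$y_{jk}=\frac{\partial_kV(y_j)}{V'(y_j)}\ \text{ on }\{y_j\ne0\},\qquad y_{jk}=0\ \text{ on }\{y_j=0\}.$$

By the chain rule and Hölder's inequality, $F(y_j)\in W^{1,q}_{loc}(\Omega)$ and $\partial_kF(y_j)=(p-1)|y_j|^{p-2}y_{jk}$. In particular, (3) holds almost everywhere.

**Lemma 3.2.** *We have $y_{jk}=y_{kj}$ almost everywhere on $\{y_jy_k\ne0\}$.*

*Proof.* Sobolev functions are differentiable in the $L^1$ sense almost everywhere [8, Section 6.1]. Let $x$ be such a point for $V(y_j)$ and $V(y_k)$, with $y_j(x)y_k(x)\ne0$. At any $a\ne0$ the function $V^{-1}$ is differentiable and satisfies $|V^{-1}(b)-V^{-1}(a)|\le C_a|b-a|$ for all $b$. Hence

$$\frac{y_j(x+rz)-y_j(x)}r\longrightarrow\sum_ly_{jl}(x)z_l\quad\text{in }L^1(\{|z|<1\})\ \text{ as }r\to0,$$

and likewise for $y_k$. The distributional identity $\partial_ky_j=\partial_jy_k$ passes to this limit. □

The next estimate adapts an idea of [7], namely testing the differentiated equation with a bounded function of one derivative.

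**Lemma 3.3.** *For every compact $K\subset\Omega$, all $i,j$, and all $\varepsilon>0$,*

$$\int_{K\cap\{|y_i|<\varepsilon\}}|y_j|^{p-2}y_{ji}^2\,dx\le C_K\,\varepsilon.\tag{7}$$

*Proof.* Let $D$ be the difference quotient with step $he_i$, and let $T$ be the truncation at the levels $\pm\varepsilon$. Take $0\le\zeta\in C_0^\infty(\Omega)$ equal to $1$ on $K$, and put $\delta_j^h=\delta_j(\cdot+he_i)$. We apply $D$ to (3) and test with $\zeta T(Dy)$. This gives

$$\begin{aligned}&\sum_j\int_{\{|Dy|<\varepsilon\}}\zeta\delta_j^h\,DF(y_j)\,Dy_j\,dx\\&\quad=\int T(Dy)\Big(\zeta D\big(f-F(y)\big)-\sum_j\delta^h_j\,DF(y_j)\,\partial_j\zeta+\zeta\sum_j\partial_j\big[F(y_j)D\delta_j\big]\Big)dx.\end{aligned}$$

The expression in large parentheses is bounded in $L^1$ uniformly in $h$, so the right-hand side is at most $C\varepsilon$. By (5), $DF(y_j)Dy_j\ge c|DV(y_j)|^2$. Fatou's lemma, along a suitable sequence $h\to0$, gives (7). □

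**Proposition 3.4.** *Let $i\ne j$. At least one of the following statements holds.*

(a) *There are a compact set $K\subset\Omega$ and $c>0$ such that, for all small $\varepsilon>0$,*

$$|\{x\in K:\ 0<|y_i(x)|<\varepsilon\}|\ge c\varepsilon.\tag{8}$$

(b) *On almost every line parallel to $e_j$, the function $\operatorname{sign}y_i\in\{-1,0,1\}$ is constant on each interval in $\Omega$ on which $y_j$ has no zero.*

*Moreover, (8) implies $|y_i|^{-1}\notin L^1(K)$.*

*Proof.* Suppose that (b) fails. Then there are $m\in\mathbb N$ and a set of lines of outer measure $\sigma>0$, each containing a segment with the following properties: it lies in $K=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\frac1m\}$, we have $|y_j|\ge\frac1m$ on it, and $|y_i|$ takes on it the value $0$ and a value at least $\frac1m$.

For $\varepsilon<\frac1m$, each segment contains an open interval on which $0<|y_i|<\varepsilon$, with end values $0$ and $\varepsilon$. For almost every line, $y_i$ is locally absolutely continuous on this interval, with derivative $y_{ij}=y_{ji}$. Write $S_\varepsilon$ for the set in (8). Fubini's theorem and (7) give

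$$\sigma\varepsilon\le\int_{S_\varepsilon\cap\{|y_j|\ge1/m\}}|y_{ji}|\,dx\le m^{\frac{p-2}2}(C_K\varepsilon)^{1/2}|S_\varepsilon|^{1/2}.$$

This is (8). Finally, if $|y_i|^{-1}\in L^1(K)$, then $|S_\varepsilon|\le\varepsilon\int_{S_\varepsilon}|y_i|^{-1}dx=o(\varepsilon)$. □

### 3.1. A lower bound in dimension $N\ge3$

In this subsection (R) holds and $y\in W_0^{1,p}(\Omega)$ solves (3). We shall follow the sign of $y_i$ from an interior point to the boundary in two different coordinate directions. Continuity of $\nabla y$ is not used.

Fix $\varrho\in C^3(\overline\Omega)$ that is positive in $\Omega$, with $\varrho=0$ and $\nabla\varrho\ne0$ on $\partial\Omega$. Extend $n$ as $\nabla\varrho/|\nabla\varrho|$ to a neighbourhood of the closure of a thin collar $\Gamma=\{0<\varrho<\varrho_0\}$.

**Lemma 3.5.** *We have $c\varrho\le y\le C\varrho$ in $\Omega$, and*

$$\int_{\Omega\cap B_r(\xi)}|\nabla y|^pdx\le Cr^N\qquad\forall\,\xi\in\partial\Omega,\ 0<r<1.\tag{9}$$

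*Proof.* The function $A(\varrho)$ is bounded, so $A(c\varrho)=c^{p-1}A(\varrho)\le f$ for small $c$. Hence $y\ge c\varrho$. Comparison with a constant shows that $y$ is bounded. For $b=1-e^{-\mu\varrho}$ with $\mu$ large,

$$A(b)\ge(\mu e^{-\mu\varrho})^{p-1}\sum_j\Big((p-1)\mu\delta_j|\partial_j\varrho|^p-\partial_j\big(\delta_jF(\partial_j\varrho)\big)\Big)\ge c\quad\text{in }\Gamma.$$

So a large multiple of $b$ dominates $y$ in $\Gamma$, and $y\le C\varrho$ follows.

To obtain (9), test (3) with $\zeta^py$, where $\zeta$ is a cut-off between $B_r(\xi)$ and $B_{2r}(\xi)$, and use $y\le Cr$ on its support. □

In the next proof we square the equation, a device familiar from second-order estimates such as those of [6].

**Lemma 3.6.** *There is $R\in L^2(\Gamma)$ such that, for all $j,k$,*

$$|y_jy_k|^{\frac{p-2}2}|y_{jk}|\le G:=C\big(1+|\nabla y|^{p-1}+|\nabla y|^{\frac{p-2}2}R\big)\quad\text{a.e. in }\Gamma.\tag{10}$$

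*The function $G$ belongs to $L^1(\Gamma)$.*

*Proof.* Put

$$w_j=\delta_j|y_j|^{p-2},\qquad\lambda_j=\sum_ly_{jl}n_l,\qquad t_{jk}=y_{jk}-\lambda_jn_k.$$

Apply Lemma 3.1 to the tangent fields $e_k-n_kn$, cut off outside $\Gamma$. It shows that $R=\sum_{j,k}\sqrt{w_j}\,|t_{jk}|$ belongs to $L^2(\Gamma)$.

Equation (3) reads

$$(p-1)\sum_jw_jy_{jj}=F(y)-f-\sum_jF(y_j)\,\partial_j\delta_j.$$

Therefore $|\sum_jw_j\lambda_jn_j|$ is bounded by an expression of the form $G$. On the other hand, Lemma 3.2 gives

$$\begin{aligned}\Big(\sum_jw_j\lambda_jn_j\Big)^2&=\sum_{j,k}w_jw_k(\lambda_jn_k)(\lambda_kn_j)=\sum_{j,k}w_jw_k(y_{jk}-t_{jk})(y_{jk}-t_{kj})\\&\ge\frac12\sum_{j,k}w_jw_ky_{jk}^2-C|\nabla y|^{p-2}R^2.\end{aligned}$$

This proves (10). The integrability of $G$ follows from Hölder's inequality. □

**Lemma 3.7.** *Let $x^*\in\partial\Omega$, $n_l(x^*)>0$ and $i\ne l$. There is $c_0>0$ such that, for almost every $\xi\in\partial\Omega$ near $x^*$, the functions $y_l(\xi+te_l)$ and $y_i(\xi+te_l)$ have limits $y_l^*$ and $y_i^*$ as $t\downarrow0$, and*

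$$y_l^*\ge c_0,\qquad n_l(\xi)\,y_i^*=n_i(\xi)\,y_l^*.\tag{11}$$

*Proof.* By (10),

$$|\partial_lF(y_l)|\le CG,\qquad|y_l|^{\frac{p-2}2}|\partial_lV(y_i)|\le CG.\tag{12}$$

On almost every line, $G$ is integrable up to the boundary. The first inequality then shows that $y_l^*$ exists, and $y\ge c\varrho$ forces $y_l^*\ge c_0$. The second inequality now shows that $y_i^*$ exists.

Write $\partial\Omega$ locally as a graph $x_l=\gamma(x')$ and put $Y_t(x')=y(x',\gamma(x')+t)$. For almost every $t$ we have $|Y_t|\le Ct$ and $\partial_iY_t=y_i+y_l\,\partial_i\gamma$. Covering a boundary layer by balls and using (9), we find a sequence $t\to0$ along which $\partial_iY_t$ is bounded in $L^p$. Its weak limit is zero, while its almost everywhere limit is $y_i^*+y_l^*\partial_i\gamma$. Since $\partial_i\gamma=-n_i/n_l$, we obtain (11). □

We can now prove the first main result.

**Theorem 3.8.** *Let $N\ge3$ and $p>2$. Assume (R), and suppose that $\partial\Omega$ has an $i$-oblique point. Then the solution $y\in W_0^{1,p}(\Omega)$ of (3) satisfies (8) for some compact $K\subset\Omega$, some $c>0$ and all small $\varepsilon$. In particular, $|\partial_iy|^{-1}\notin L^1_{loc}(\Omega)$.*

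*Proof.* Let $j,k$ be as in Definition 2.3. Near the given point, the zeros of $n_i$ on $\partial\Omega$ form an $(N-2)$-manifold, and all of them are oblique with the same $j,k$. Since $R^2$ is integrable, we have $\int_{\Gamma\cap B_r(x)}R^2=o(r^{N-2})$ for $\mathcal H^{N-2}$-almost every $x$ [8, Section 2.4.3]. Choose an oblique point $x^*$ with this property. By (9) and Hölder's inequality,

$$\int_{\Omega\cap B_r(x^*)}G\,dx\le Cr^N+Cr^{N/2}\,o\big(r^{(N-2)/2}\big)=o(r^{N-1}).\tag{13}$$

After reflecting coordinates we may assume $n_j(x^*),n_k(x^*)>0$. With the normal evaluated at $x^*$, set

$$\tau=\frac{e_k}{n_k}-\frac{e_j}{n_j},\qquad z_r=x^*+r\Big(\frac{e_j}{n_j}+\frac{e_k}{n_k}\Big).$$

For small $\eta$ and $r$, the ball $B_{\eta r}(z_r)$ lies in $\Omega$. For $x$ in this ball and $l\in\{j,k\}$, let $\pi_l(x)$ be the first boundary point reached from $x$ in the direction $-e_l$. Then $|x-\pi_l(x)|\le C_1r$, and

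$$\pi_j(x)=x^*+r\tau+O(\eta r+r^2),\qquad\pi_k(x)=x^*-r\tau+O(\eta r+r^2).$$

The derivative of $n_i$ along $\tau$ is nonzero. We can therefore fix $\eta$ so that, for all small $r$,

$$n_i(\pi_j(x))\;n_i(\pi_k(x))<0\qquad\forall\,x\in B_{\eta r}(z_r).\tag{14}$$

Call $\xi\in\pi_l(B_{\eta r}(z_r))$ *$l$-bad* if $y_l$ vanishes somewhere on the segment $\xi+(0,C_1r]e_l$. By (11) and (12), the integral of $G$ over almost every bad segment is bounded below by a positive constant independent of $r$. By (13), the bad points have surface measure $o(r^{N-1})$. Hence the points of $B_{\eta r}(z_r)$ with a bad projection have volume $o(r^N)$. For small $r$, the remaining points form a set of positive measure.

Suppose that (8) fails for every compact set. Then statement (b) of Proposition 3.4 holds in both directions $e_j$ and $e_k$. For almost every remaining point $x$, the sign of $y_i$ is therefore constant on each of the segments $(\pi_l(x),x]$. By (11),

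$$\operatorname{sign}n_i(\pi_j(x))=\operatorname{sign}y_i(x)=\operatorname{sign}n_i(\pi_k(x)).$$

This contradicts (14). □

### 3.2. Symmetry in the plane

Planar domains have no oblique points, so a different argument is needed. We first establish two properties of the linear operator

$$Lv=-\partial_1(a_1\partial_1v)-\partial_2(a_2\partial_2v),\qquad a_i>0\ \text{a.e.},\quad a_i^{-1}\in L^1_{loc}.$$

For a disc $B$, put $\omega(B)=\frac1{4\pi}\int_B(a_1^{-1}+a_2^{-1})\,dx$. The first property follows from the classical level set method (cf. [15]).

**Lemma 3.9.** *Let $v\in W^{1,r}(B)$ with $2\le r<\infty$. Assume that $a_i\partial_iv\in L^{r/(r-1)}(B)$ and $|Lv|\le M$. Then*

$$\inf_{\partial B}v-M\omega(B)\le v\le\sup_{\partial B}v+M\omega(B)\quad\text{a.e. in }B.$$

*Proof.* Let $\sup_{\partial B}v<t<t'$ and $\mu(t)=\int_{\{v>t\}}(a_1^{-1}+a_2^{-1})\,dx$. Testing with $\min\{(v-t)_+,t'-t\}$ and using the Cauchy–Schwarz inequality, we get

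$$\Big(\int_{\{t<v<t'\}}|\nabla v|\,dx\Big)^2\le\big(\mu(t)-\mu(t')\big)\,M(t'-t)\,|\{v>t\}|.$$

Divide by $(t'-t)^2$ and let $t'\downarrow t$. The coarea formula and the isoperimetric inequality give $4\pi\le-M\mu'(t)$ for almost every such $t$ below $\operatorname{ess\,sup}v$. Integration gives the upper bound. For the lower bound, consider $-v$. □

The second property is unique continuation. We divide by a positive solution and introduce a stream function, as in [1]. This produces a map of integrable distortion, as in [10]. Since the map need not belong to $W^{1,2}$, we estimate its zero set directly, by the logarithmic argument of [13, 16].

**Lemma 3.10.** *Let $\mathcal O\subset\mathbb R^2$ be a domain, with $a_i,b\in L^\infty_{loc}(\mathcal O)$ and $a_i^{-1}\in L^1_{loc}(\mathcal O)$. If a locally Lipschitz solution of $Lw=bw$ vanishes on a nonempty open set, then $w\equiv0$.*

*Proof.* By connectedness, it suffices to treat a disc $B\Subset\mathcal O$ with $\|b\|_{L^\infty(B)}\,\omega(B)\le\frac14$, assuming that $w$ vanishes on some disc $B'\subset B$.

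*Step 1: a positive solution.* Let $L_\kappa$ have the coefficients $a_i+\kappa$, where $0<\kappa<1$, and let $L_\kappa^{-1}$ be its Dirichlet inverse on $B$. By Lemma 3.9, the map $\phi\mapsto1+L_\kappa^{-1}(b\phi)$ is a contraction of $L^\infty(B)$ with constant $\frac14$. Its fixed point satisfies

$$|\phi_\kappa-1|\le\tfrac13,\qquad\sum_i\int_B(a_i+\kappa)(\partial_i\phi_\kappa)^2dx\le C.$$

Since $a_i^{-1/2}\in L^2(B)$, there is a sequence $\kappa\to0$ along which $\phi_\kappa\to\phi\in W^{1,1}(B)$ almost everywhere and $\sqrt{a_i}\,\partial_i\phi_\kappa\rightharpoonup\sqrt{a_i}\,\partial_i\phi$ in $L^2$. Also $\kappa\nabla\phi_\kappa\to0$ in $L^2$. Hence $L\phi=b\phi$.

*Step 2: the stream function.* Set $u=w/\phi$ and $u_\kappa=w/\phi_\kappa\in W^{1,2}(B)$. Then

$$u_\kappa\to u\ \text{ a.e.},\qquad\sqrt{a_i}\,\partial_iu_\kappa\rightharpoonup\sqrt{a_i}\,\partial_iu\ \text{ in }L^2(B).\tag{15}$$

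For $\zeta\in C_0^\infty(B)$, test the equation for $w$ with $\zeta\phi$ and the equation for $\phi$ with $\zeta w$. Subtracting, we see that the $L^2$ field $(\phi^2a_i\partial_iu)_{i=1,2}$ is divergence-free. So there is $v\in W^{1,2}(B)$ with

$$\partial_2v=\phi^2a_1\partial_1u,\qquad\partial_1v=-\phi^2a_2\partial_2u,\qquad v=0\ \text{ on }B'.$$

The Jacobian of $(u,v)$ is $J=\phi^2\sum_ia_i(\partial_iu)^2\in L^1(B)$, and

$$|\nabla u|^2+|\nabla v|^2\le\mathcal KJ,\qquad\mathcal K=C(a_1^{-1}+a_2^{-1})\in L^1(B).$$

*Step 3: the zero set.* Write $\vartheta=u^2+v^2$ and, for $\eta\ge0$, set

$$m_\eta(\vartheta)=\Big(1+\log\big(1+\tfrac1\vartheta\big)+\tfrac\eta\vartheta\Big)^{-1}.$$

Then $m_\eta\le1$ and $m_\eta'\ge m_\eta^2/(\vartheta(1+\vartheta))$. For $\eta>0$, the functions $P_1=um_\eta/\vartheta$ and $P_2=vm_\eta/\vartheta$ of $(u,v)\in\mathbb R^2$ are bounded and $C^1$, with bounded gradients. They satisfy $\partial_uP_1+\partial_vP_2=2m_\eta'$.

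We claim that, for $0\le\zeta\in C_0^\infty(B)$,

$$2\int_B\zeta^2m_\eta'(\vartheta)J\,dx=-\int_Bd(\zeta^2)\wedge(P_1\,dv-P_2\,du).\tag{16}$$

For the $W^{1,2}$ map $(u_\kappa,v)$, this identity follows from Stokes' theorem and density. The Jacobian of that map is $\phi^2\sum_ia_i\partial_iu_\kappa\partial_iu$. Hence (15) and $a_i^{-1/2}\in L^2$ allow us to pass to the limit on both sides, which proves (16).

Put $\Theta_\eta=m_\eta^2J/(\vartheta(1+\vartheta))$, with $\Theta_\eta=0$ where $\vartheta=0$. For $\eta>0$ this function is integrable. Treating the sets $\{\vartheta\le1\}$ and $\{\vartheta>1\}$ separately in (16), we find

$$\int_B\zeta^2\Theta_\eta\,dx\le\int_B\zeta|\nabla\zeta|\sqrt{\mathcal K}\,\big(\sqrt{2\Theta_\eta}+\sqrt J\big)dx.$$

By the Cauchy–Schwarz inequality, the left-hand side is bounded independently of $\eta$. Monotone convergence gives $\Theta_0\in L^1_{loc}(B)$.

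Finally, let $\Lambda=-\log m_0(\vartheta)$, which equals $+\infty$ exactly where $\vartheta=0$. For every $k\in\mathbb N$,

$$|\nabla(k-\Lambda)_+|\le2\sqrt{\mathcal K\Theta_0}\in L^1_{loc}(B),\qquad(k-\Lambda)_+=0\ \text{ on }B'.$$

By Poincaré's inequality, $(k-\Lambda)_+$ is bounded in $L^1_{loc}(B)$ uniformly in $k$. Hence $\Lambda=+\infty$ almost everywhere, and $w=0$ in $B$. □

We now allow a general autonomous nonlinearity and impose the following hypothesis.

**(P)** $\Omega\subset\mathbb R^2$ is a bounded domain, $\delta_1,\delta_2$ are positive constants, and $g$ is locally Lipschitz on $(0,\infty)$. The function $y\in W^{1,p}_{loc}(\Omega)\cap C(\overline\Omega)$ satisfies

$$-\delta_1\partial_1F(y_1)-\delta_2\partial_2F(y_2)=g(y)\ \text{ and }\ y>0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{17}$$

The state of (2), (3) with constant $\mathcal U$ and constant $f>0$ satisfies (P) with $g=f-F$. It is continuous on $\overline\Omega$ because $p>2$. It is positive by the first comparison in the proof of Lemma 3.5, applied on discs in $\Omega$. Conversely, (17) has the form (3) with $f=g(y)+F(y)\in W^{1,q}_{loc}$, so the local results above apply.

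The next proof uses Lebesgue's oscillation argument, which was applied to orthotropic $p$-harmonic functions in [12].

**Lemma 3.11.** *If (P) holds and $|y_1|^{2-p},|y_2|^{2-p}\in L^1_{loc}(\Omega)$, then $y\in C^1(\Omega)$.*

*Proof.* By (5), every difference quotient satisfies $|Dy_j|\le C|DV(y_j)|\,|y_j|^{(2-p)/2}$. By Lemma 3.1, the right-hand sides are locally equi-integrable. Hence $y_j\in W^{1,1}_{loc}(\Omega)$. Consequently the difference quotients $v^h$ of $y$ in the direction $e_j$ converge to $y_j$ in $W^{1,1}_{loc}$.

Locally, the continuous function $v^h\in W^{1,p}$ solves an equation $Lv^h=bv^h$, where $a_k\ge c|y_k|^{p-2}$ by (5), and $|b|\le C$. Both bounds are uniform in $h$. Fix a centre in $\Omega$. For small $r$, Lemma 3.9 gives

$$\sup_{B_r}|v^h|\le2\sup_{\partial B_r}|v^h|,\qquad\operatorname*{osc}_{B_r}v^h\le\operatorname*{osc}_{\partial B_r}v^h+\omega_r\sup_{B_r}|v^h|,$$

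where $\omega_r$ is independent of $h$ and tends to $0$ with $r$.

A subsequence of $v^h$ converges uniformly on almost every circle. So both inequalities hold for $y_j$, with essential suprema, for almost every small $r$. In particular, $y_j$ is locally bounded. Furthermore,

$$\int_0^{r_0}\Big(\operatorname*{osc}_{\partial B_r}V(y_j)\Big)^2\frac{dr}r\le C\int_{B_{r_0}}|\nabla V(y_j)|^2dx<\infty.$$

Since $V^{-1}$ is uniformly continuous, $\operatorname{osc}_{\partial B_r}y_j\to0$ along a sequence of admissible radii tending to $0$. The essential oscillation of $y_j$ therefore vanishes at every point. □

This brings us to the second main result.

**Theorem 3.12.** *Let $p>2$, assume (P), and put $s=\max\{1,p-2\}$. If $|\partial_1y|^{-s}$ and $|\partial_2y|^{-s}$ belong to $L^1_{loc}(\Omega)$, then $\Omega$ and $y$ are symmetric about a vertical line and about a horizontal line.*

*Proof.* By Lemma 3.11, $y\in C^1(\Omega)$. Since $s\ge1$, statement (b) of Proposition 3.4 holds. We construct the vertical axis; the horizontal one is obtained by exchanging the variables.

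*Step 1: a vertical nodal segment.* Extend $y$ by zero and let $M(t)=\max_{x_1}y(x_1,t)$. This function is continuous, compactly supported, not identically zero, and locally Lipschitz where it is positive. Hence $M(t)>0$ and $M'(t)\ne0$ on a set of positive measure. Choose such a $t$ for which, in addition, $y_1\ne0$ almost everywhere on $\Omega\cap\{x_2=t\}$.

Let $x^*=(x_1^*,t)$ be a maximum point on that line. Since $M\ge y(x_1^*,\cdot)$, with equality at $t$, we have $y_2(x^*)=M'(t)\ne0$. Take an open rectangle $I\times I'\subset\Omega$ around $x^*$ on which $y_2\ne0$. By maximality and the choice of $t$, the function $y_1(\cdot,t)$ takes both signs on $I$.

Consider the relatively closed sets

$$I_\pm=\{x_1\in I:\ \pm y_1\ge0\text{ on }\{x_1\}\times I'\}.$$

By Proposition 3.4(b), their union has full measure, so it equals $I$. Neither set equals $I$. Since $I$ is connected, they have a common point $\lambda$. Thus $y_1=0$ on the segment $S=\{\lambda\}\times I'$.

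*Step 2: reflection.* The function $\tilde y(x)=y(2\lambda-x_1,x_2)$ solves (17) in the reflected domain $\tilde\Omega$. Let $\mathcal O$ be the component of $\Omega\cap\tilde\Omega$ containing $S$. There, $w=y-\tilde y$ solves $Lw=bw$ with $b\in L^\infty_{loc}$ and

$$a_i=\delta_i\int_0^1F'\big(y_i+\theta(\tilde y_i-y_i)\big)\,d\theta\ge c|y_i|^{p-2}.$$

These coefficients satisfy the assumptions of Lemma 3.10.

Both $w$ and the continuous flux $a_1\partial_1w=\delta_1(F(y_1)-F(\tilde y_1))$ vanish on $S$. Hence $w\mathbf 1_{\{x_1>\lambda\}}$ is a Lipschitz solution of the same linear equation in a small disc centred on $S$. It vanishes on half of that disc, and so on the whole disc by Lemma 3.10. Thus $w=0$ on an open set. A second application of Lemma 3.10 gives $y=\tilde y$ in $\mathcal O$.

If $\mathcal O\ne\Omega$, there is a point $x\in\partial\mathcal O\cap\Omega$. It lies on $\partial\tilde\Omega$, so $0<y(x)=\tilde y(x)=0$, which is impossible. Hence $\Omega=\mathcal O\subset\tilde\Omega$, and reflection gives $\Omega=\tilde\Omega$. □

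### 3.3. Sharpness and consequences for the control problem (1)–(3)

In the following examples $\mathcal U$ is the identity matrix.

**Example 3.13** (the lower bound is attained). On an ellipsoid $\Omega=\{x\cdot Qx<1\}$, the function $y=1-x\cdot Qx$ is the state for

$$f=2(p-1)\sum_jQ_{jj}\,|2(Qx)_j|^{p-2}+y^{p-1}.$$

This source is continuous and positive on $\overline\Omega$. It belongs to $W^{1,q}(\Omega)$ if $(3-p)q<1$, that is, if $p>1+\sqrt2$. Each $y_i$ is a nonzero linear function, so $|\{|y_i|<\varepsilon\}|\le C\varepsilon$. For $p<3$, both (4) and $|y|^{2-p}\in L^1(\Omega)$ hold.

**Example 3.14** (Theorem 3.12 is not vacuous). Let $r=(\sum_j|x_j|^q)^{1/q}$, $\Omega=\{r<\frac12\}$ and $f=1$. For $y=\phi(r)$ we have $F(y_j)=F(\phi')x_j/r$. So (3) reduces to the radial equation for the ordinary $p$-Laplacian, whose solution satisfies

$$-F(\phi'(r))=r^{1-N}\int_0^rt^{N-1}\big(1-\phi(t)^{p-1}\big)dt,\qquad0\le\phi\le1.$$

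It follows that $|\phi'|\le1$, hence $\phi\le\frac12$, and hence $|\phi'|^{p-1}$ is comparable to $r$. Thus $|y_j|$ is comparable to $|x_j|^{1/(p-1)}$, and $|y_j|^{-s}\in L^1(\Omega)$ for every $s<p-1$.

**Example 3.15** (symmetry is not sufficient). We use a barrier of dead-core type; see [2] for such localization effects. Let $f=1$ and $\Omega=(-2\ell,2\ell)\times\Omega'$. Let $U$ solve the corresponding problem on the cross-section $\Omega'$, so that $0\le U\le1$. Put

$$\phi(x_1)=1-\big(|x_1|/\ell-1\big)_+^{p/(p-2)}.$$

Then $-(F(\phi'))'=C_p\ell^{-p}(1-\phi)$. For $\ell^p\ge C_p$,

$$A(\phi U)=C_p\ell^{-p}(1-\phi)U^{p-1}+\phi^{p-1}\le1.$$

Comparison gives $\phi U\le y\le U$, so $y_1\equiv0$ on $\{|x_1|<\ell\}$. Thus, for every $p>2$, no negative power of $|y_1|$ is integrable on a sufficiently long rectangle.

Combining Proposition 2.1, Theorems 3.8 and 3.12, and Example 3.13, we obtain the following conclusion.

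**Corollary 3.16.** *Let $p\ge3$, and assume one of the following:*

(i) *$N\ge3$, the data satisfy (R), and $\partial\Omega$ has an $i$-oblique point for some $i$;*

(ii) *$N=2$, $\mathcal U$ and $f>0$ are constant, and $\Omega$ lacks a horizontal or a vertical axis of symmetry.*

*Then the state of $\mathcal U$ violates (4) on a compact subset of $\Omega$, and the embedding estimate (6) is false. Hence Hypothesis (H2) of [11] fails for every class $U_{ad}$ containing $\mathcal U$, even if its condition on $|y|^{2-p}$ is dropped.*

*In case (i) the threshold $p=3$ is sharp: for $1+\sqrt2<p<3$, every ellipsoid admits data satisfying (R) whose state meets both integrability conditions of (H2).*

**Remark 3.17.** It is suggested in [11, Remark 3.1] that the integrability conditions could instead be imposed as state constraints. In case (i), this would exclude every control of class $C^2(\overline\Omega)$. A related need for information on degenerate weights arises when the weighted $p$-Laplacian is linearized with respect to its coefficient [9, Remark 3.5]. We do not know whether the exponent $s$ in Theorem 3.12 can be lowered.
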